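\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\var}{var}

\title{Cohort sizes determine the worst-case error exponent of permutation tests in two-stage studies with shared controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Findings from a high-dimensional case-control study are often re-tested in an analysis which includes some of the original samples, usually the controls. Standard corrections for the overlap treat the two test statistics as bivariate normal. They do not cover general gene-level or rare-variant tests, or follow-up lists chosen by informal inspection of the data.

This paper determines how large the type-1 error rate can be in such studies. Samples are assumed independent and identically distributed under the null hypothesis, and the second test is a pre-specified permutation test which includes both new cases and new controls. The data type, test statistic and selection rule are arbitrary. An upper bound is derived from the cohort sizes, and its exponent is shown to be exact for every such design, in the limit of large cohorts followed by small thresholds. When only controls are shared, the bound holds at every sample size with an explicit constant.

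As a consequence, sharing controls calls for a fractional Bonferroni correction. If one of $m$ variables is followed up, a replication threshold $m^{-b}$ is asymptotically safe when $b>\kappa$ and can fail when $b<\kappa$. Here $\kappa$ is the logarithm of the proportion of second-stage samples which are controls, divided by the logarithm of the proportion which are re-used.

For tests in which no individual is influential, a bivariate normal bound holds asymptotically, but shared controls require a larger correlation than the usual one. Bounds are also given for any number of studies with partly overlapping controls.

\section*{Introduction}

In a two-stage association study, variables selected in a discovery dataset are tested again after further samples have been collected. Including discovery samples in the second test can make it more powerful \cite{skol}. Liley \cite{liley} proposed to include the discovery controls, and lowered the replication threshold so as to conserve the type-1 error rate. The new threshold is computed from the correlation between two normal z-scores, as in other methods for overlapping samples \cite{lin,han}. Joint normality extends to all asymptotically linear statistics \cite{dale}.

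This approach suits a single common SNP selected by its p-value. Many analyses are of a different kind. The unit of testing may be a gene containing many rare variants. Variants may be filtered by their frequency in the pooled sample, which leaves a single permutation test valid \cite{bourgon}. The follow-up list may reflect judgements which cannot be written down or repeated on permuted data.

Existing general methods leave a gap here. Conditional selective inference \cite{fithian} requires knowledge of the selection rule. Bounds based on the information revealed by selection \cite{dwork,russo,rogers} allow an arbitrary choice among $m$ valid tests, but then in general require a correction of order $m$. Rules for combining arbitrarily dependent p-values \cite{vovk} likewise give no credit for the new samples.

This paper shows how much credit the new samples are guaranteed to earn when the second test is a permutation test and null data are independent and identically distributed. Provided both new cases and new controls are present, the worst-case error exponent is given by a variational problem on at most four points. It is attained by a gene-level test of rare variants, and it yields a closed-form multiplicity exponent for shared controls. The results also identify two separate reasons why the normal calibration does not extend to general tests: filtering on pooled data, and influential individuals.

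The upper bound is built on the hypercontractivity theory of Ahlswede and G\'acs \cite{ag}, in its entropy form \cite{nair}. Fixed cohort sizes are handled by a coupling related to that of Braverman et al.\ \cite{bklm}; the version used here has a multiplicative error, as is needed at small thresholds. The lower bound uses many loci to let two analyses agree on one of them, an idea familiar from the extraction of common randomness \cite{bm}. The bivariate normal bounds rest on theorems of Borell \cite{borell} and Mossel \cite{mossel}.

\section*{Results}

\subsection*{Overview of method}

Following \cite{liley}, let $C_0,C_1$ be the discovery controls and cases and $C_0',C_1'$ the new controls and cases, with sizes $n_0,n_1,n_0',n_1'$. The second test uses all new samples, together with $s_0$ discovery controls and $s_1$ discovery cases chosen in advance. Its total size is $N=s_0+s_1+n_0'+n_1'$. Liley's \emph{method B} has $(s_0,s_1)=(n_0,0)$, and a joint analysis has $(s_0,s_1)=(n_0,n_1)$. Unless stated otherwise, $n_0'$, $n_1'$ and $s_0+s_1$ are positive. Limits $N\to\infty$ keep the cohort sizes in fixed proportions.

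A `variable' may be a SNP, all the genotypes in a gene, or an observation in any measurable space. For a null variable we assume the following.
\begin{itemize}
\item[(A1)] Its values in the $N$ samples are independent and identically distributed.
\item[(A2)] It is selected with probability at most $\alpha$. The new values are independent of the re-used values and the selection event, taken jointly.
\item[(A3)] The second test is a permutation test of level $\beta$, fixed in advance. That is, its rejection probability depends only on the unordered control values and the unordered case values, and on every dataset it averages at most $\beta$ over all reassignments of the case and control labels.
\end{itemize}
A variable is a `hit' if it is selected and the second test rejects. Further criteria, such as agreement in direction of effect, can only lower the error rate. Let $J_N(\alpha,\beta)$ be the supremum of the probability of a hit over all distributions, selection rules and tests satisfying (A1)--(A3).

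The samples fall into four classes $\W=\{0,1,0',1'\}$, with proportions $\pi=(s_0,s_1,n_0',n_1')/N$. The second test sees only the case-control status $Y$ of a class, while selection sees only $S$:
\[
\begin{array}{c|cccc}
\text{class}&0&1&0'&1'\\\hline
Y&0&1&0&1\\
S&0&1&\text{new}&\text{new}
\end{array}
\]
For a distribution $Q$ on the support of $\pi$, let $D(Q)$ be its Kullback--Leibler divergence from $\pi$. Let $D_S(Q)$ and $D_Y(Q)$ be the corresponding divergences for the distributions of $S$ and $Y$. Define
\begin{gather}
\R=\{(\lambda,\mu)\in[0,1]^2:\ \lambda D_S(Q)+\mu D_Y(Q)\le D(Q)\text{ for all }Q\},\label{eq:R}\\
H(\alpha,\beta)=\min_{(\lambda,\mu)\in\R}\alpha^\lambda\beta^\mu,\qquad
\Psi(a,b)=\max_{(\lambda,\mu)\in\R}(\lambda a+\mu b).
\end{gather}
The set $\R$ is compact and convex and contains $(1,0)$ and $(0,1)$, so $\alpha\beta\le H\le\min(\alpha,\beta)$. Finally, define $\rho>0$ by
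\begin{equation}
\rho^2=\frac{\var_\pi E(Y|S)}{\var_\pi Y}
=1-\frac{n_0'n_1'/(n_0'+n_1')}{(s_0+n_0')(s_1+n_1')/N}.
\end{equation}
This is the fraction of the effective sample size of the second test which is due to re-use.

\subsection*{General properties}

\begin{theorem}\label{thm:main}
The worst-case error rate under (A1)--(A3) has the following properties.
\begin{itemize}
\item[(i)] For each $\eta\in(0,1)$ there is an $N_0(\pi,\eta)$ such that, for $N\ge N_0$ and all $\alpha,\beta\in(0,1]$,
\[J_N(\alpha,\beta)\le(1+\eta)H(\alpha,\beta)^{1-\eta}.\]
\item[(ii)] If only controls are shared, then $J_N(\alpha,\beta)\le H(\alpha,\beta)/c$ for every $N$. Here
\[c=\Pr(T_1\ge s_0,\ T_3\ge n_1'),\qquad (T_1,T_2,T_3)\sim\mathrm{Multinomial}\big(N;\tfrac{s_0}N,\tfrac{n_0'}N,\tfrac{n_1'}N\big),\]
and $c\to\arccos(\rho)/360^\circ$ as $N\to\infty$.
\item[(iii)] The exponent is exact. For all $a,b>0$, as $L\to\infty$,
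\[\liminf_{N\to\infty}J_N(e^{-La},e^{-Lb})=\exp\{-L\Psi(a,b)+o(L)\}.\]
In method B with $n_1\ge n_0'+n_1'$, this remains true if all four cohorts must have the same distribution and selection must be by a (randomised) permutation test of $C_1$ against $C_0$ at level $e^{-La}$.
\end{itemize}
\end{theorem}

For method B with four equal cohorts, $\rho=1/2$ and $1/c\to6$.

Assumption (A3) cannot be replaced by correct size under the true null distribution. Suppose a variable is selected when a re-used sample carries some very rare allele, and the second test rejects when any sample carries it. Then $\beta/\alpha$ stays bounded as the allele becomes rarer, yet every selection is a hit.

\subsection*{Choice of replication threshold}

When selection is informal, $\alpha$ is unknown. It is enough to bound the length of the follow-up list. For $0\le\sigma<1$, put
\[\kappa(\sigma)=\inf_{(\lambda,\mu)\in\R,\ \mu>0}\frac{1-\lambda(1-\sigma)}{\mu}.\]

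\begin{theorem}\label{thm:fwer}
Suppose that at most $k$ of $m$ variables are selected by an arbitrary rule, and that the new samples are independent of the discovery data and the selection. Suppose each null variable satisfies (A1) and (A3). The variables may be arbitrarily dependent on one another.
\begin{itemize}
\item[(i)] In method B, the family-wise error rate (FWER) is at most $q$ if, for some $(\lambda,\mu)\in\R$ with $\mu>0$,
\[\beta\le\left(\frac{cq}{m^{1-\lambda}k^{\lambda}}\right)^{1/\mu}.\]
\item[(ii)] In any design, let $k=\lceil m^\sigma\rceil$ and $\beta=m^{-b}$. If $b>\kappa(\sigma)$, the FWER tends to $0$ as $m,N\to\infty$. If $0<b<\kappa(\sigma)$, and either $\sigma>0$ or method B is used, there are studies with $m,N\to\infty$ in which it tends to $1$.
\item[(iii)] In method B,
\begin{equation}
\kappa(0)=\kappa:=\frac{\log\{(n_0+n_0')/N\}}{\log\{n_0/N\}}.\label{eq:kappa}
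\end{equation}
\end{itemize}
\end{theorem}

A single follow-up test in method B should therefore be corrected as if about $m^\kappa$ tests had been performed. The exponent rises from $0$ when no controls are re-used to $1$ when no controls are new.

\subsection*{Comparison with normal theory}

Let $\Gamma_r(\alpha,\beta)$ be the probability that two standard normal variables with correlation $r$ exceed their upper $\alpha$ and $\beta$ quantiles respectively. The calibration of method B in \cite{liley} uses the correlation $\rho_{ds}$ between the two z-scores of one SNP, which satisfies
\[\rho_{ds}^2=\frac{n_0n_1n_1'}{(n_0+n_0')(n_0+n_1)N}<\frac{n_0n_1'}{(n_0+n_0')(n_0'+n_1')}=\rho^2.\]

For a given dataset, assign labels at random subject to individual $i$ being a control, and then exchange the labels of $i$ and a random case. Let $I_i$ be the mean squared change in the rejection probability. A sequence of tests is called \emph{diffuse} if $\max_iI_i\to0$ in probability as $N\to\infty$.

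\begin{theorem}\label{thm:diffuse}
Under (A1)--(A3), with $\alpha,\beta$ fixed and a diffuse second test,
\[\limsup_{N\to\infty}\Pr(\mathrm{hit})\le\Gamma_\rho(\alpha,\beta).\]
In method B, with $(\alpha,\beta)=(e^{-La},e^{-Lb})$ and $a,b>0$, there are diffuse examples whose limiting error rate is $\Gamma_\rho(\alpha,\beta)e^{-o(L)}$.
\end{theorem}

The excess of $\rho$ over $\rho_{ds}$ is not solely due to the freedom of the selection rule. An excess remains when the data are normal and both stages use exact tests.

\begin{theorem}\label{thm:normal}
Consider method B with $\{n_0/(n_0+n_0')\}^2\le(n_0+n_1)/N\le1$. Suppose that all samples are independent draws from one multivariate normal distribution, of any dimension. Suppose that each stage uses a test which depends only on its two group means, and which has level $\alpha$ or $\beta$ respectively, conditionally on the overall mean of its samples. Then
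\[\Pr(\mathrm{hit})\le\Gamma_{\rho_*}(\alpha,\beta),\qquad
\rho_*=\frac{\rho_{ds}}{1-\omega},\qquad\omega=\frac{n_0}{\sqrt{(n_0+n_1)N}}.\]
With $(\alpha,\beta)=(e^{-La},e^{-Lb})$ and $a,b>0$, the value $\Gamma_{\rho_*}(\alpha,\beta)e^{-o(L)}$ is attained by such tests. It is also attained as $N\to\infty$ by diffuse permutation tests at both stages.
\end{theorem}

The tests attaining this value filter markers on their pooled mean and then compare the groups at the surviving marker. Each test is valid alone, but shared controls make the two filters tend to choose the same marker. Table~\ref{tab} compares the four calibrations.

\begin{table}[h]
\centering
\caption{Largest $x$ for which the error rate of method B at $\beta=\alpha^x$ can be $\alpha^{1+o(1)}$ as $\alpha\to0$, so that replication adds nothing to the exponent. The last three designs are examples from \cite{liley}.}\label{tab}
\begin{tabular}{lcccc}
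$(n_0,n_1,n_0',n_1')$&One z-score&Theorem \ref{thm:normal}&Theorem \ref{thm:diffuse}&Theorem \ref{thm:main}\\
&$\rho_{ds}^2$&$\rho_*^2$&$\rho^2$&$\kappa$\\\hline
Equal cohorts&0.08&0.24&0.25&0.37\\
$(15000,5000,5000,5000)$&0.04&0.35&0.38&0.44\\
$(20169,5539,8806,6768)$&0.03&0.25&0.30&0.37\\
$(4308,2154,5094,1372)$&0.02&0.08&0.10&0.15
\end{tabular}
\end{table}

\subsection*{Recommended applications}

\subsubsection*{Assumptions}

For method B, Theorems \ref{thm:main}--\ref{thm:diffuse} place no condition on the distribution of $C_1$, so they tolerate any confounding in the discovery cases. As in \cite{liley}, there is no protection against confounding in the re-used controls. If the second-stage statistic is chosen from a finite list after seeing the discovery data, each entry of the list must be counted among the $m$ variables.

\subsubsection*{Overlapping studies}

The same inequality applies to published studies for which only p-values and sample counts are available. Consider $K\ge2$ studies which share controls but not cases. Suppose each has some shared and some private controls. For study $t$, define $\R_t$ and $c_t$ as above, treating its shared controls as re-used and its other samples as new.

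\begin{theorem}\label{thm:many}
Suppose all samples are independent and identically distributed, and that study $t$ uses a pre-specified permutation test of level $\beta_t$, with any randomisation independent between studies.
\begin{itemize}
\item[(i)] Choose $(\lambda_t,\mu_t)\in\R_t$ such that, for every shared control, the sum of $1-\lambda_t$ over the studies using it is at most $1$. Then
\[\Pr(\text{all tests reject})\le\prod_t\beta_t^{\mu_t}/c_t.\]
\item[(ii)] Suppose the studies have identical sizes, a common level $\beta$ and one common set of shared controls. As $N\to\infty$ and then $\beta\to0$, the worst-case probability that all reject is $\beta^{K\mu^{(K)}+o(1)}$, where $\mu^{(K)}=\max\{\mu:(1-1/K,\mu)\in\R_1\}$.
\item[(iii)] If study $t$ has equally many cases and controls, and a fraction $\omega_t$ of all its samples is shared, the largest $\mu$ with $(1/2,\mu)\in\R_t$ is $1-\omega_t$.
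\end{itemize}
\end{theorem}

Thus, for balanced studies in which no control is used more than twice, each threshold is raised to the power of the private fraction of its study. For two equal studies the exact exponent of $\beta$ is $2(1-\omega)$. Normal theory gives the larger value $2/(1+\omega)$.

\subsubsection*{Partial replication}

The requirement of both new cases and new controls is essential. Suppose $C_1$ is tested against $C_0$, and then against a new control cohort of the same size. Appendix~\ref{apx:rare} gives permutation tests of arbitrarily small level $\beta$ which both reject with probability at least $e^{-2}\beta$. Partial replication can still reveal confounding in a control cohort, but in the worst case it lowers the rate of chance findings by only a constant factor.

\section*{Discussion}

Re-used samples can be accounted for without a model for the data or a description of how variables were selected. The useful property of a permutation test is that its level holds on every dataset. A small p-value must therefore come from an unusual arrangement of labels, and the arrangement among the new samples is beyond the reach of selection.

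The bounds describe a worst case. The examples attaining them use many loci, and are not claimed to be typical. They leave the normal calibration intact for a single common SNP. Where an entire analysis can be repeated on permuted individual-level data, a calibration specific to that analysis may be much less conservative.

Several questions remain open. The lower bounds match the upper bounds in their exponents only. When discovery is also required to be a permutation test, Theorem~\ref{thm:main} remains valid, but the exact exponent for unrestricted data has been found here only in the cases covered by Theorems \ref{thm:main}(iii) and \ref{thm:many}(ii). Covariate adjustment, and the power of the corrected procedures, have not been studied.

\section*{Methods}

\subsection*{Definitions}

Write $\|g\|_p=(Eg^p)^{1/p}$ for $g\ge0$, with $1/0=\infty$. If $0\le g\le1$, then $\|g\|_{1/\lambda}\le(Eg)^\lambda$ for $\lambda\in[0,1]$. The following published results are used.
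\begin{itemize}
\item \emph{Multinomial probabilities} \cite[Chapter 11]{ct}. If $rQ$ is an integer vector on at most four classes, then $r$ independent draws from $\pi$ have counts $rQ$ with probability between $(r+1)^{-4}e^{-rD(Q)}$ and $e^{-rD(Q)}$.
\item \emph{Finner's inequality} \cite{finner}. Let $F_t\ge0$ be functions of independent variables, and let $\theta_t\ge0$. If, for each variable, the $\theta_t$ of the functions depending on it sum to at most $1$, then $E\prod F_t\le\prod\|F_t\|_{1/\theta_t}$.
\item \emph{Bonami's inequality} \cite{bonami}. A function $f\ge0$ of one fair bit satisfies $(Ef)^2+(p-1)\var f\le\|f\|_p^2$ for $1\le p\le2$.
\item \emph{Borell's inequality} \cite{borell}. If $X,X'$ are jointly normal standard vectors with cross-covariance $rI$, $0\le r\le1$, and $0\le g,f\le1$, then $E[g(X)f(X')]\le\Gamma_r(Eg,Ef)$.
\item \emph{Mossel's theorem} \cite[Theorem 1.14 and Proposition 1.15]{mossel}. Let $(S_i,Y_i)$, $i\le N$, be independent pairs from a fixed finite distribution with maximal correlation $r<1$. For each $\eta>0$ there is a $\tau>0$, independent of $N$, such that $E[g(S)f(Y)]\le\Gamma_r(Eg,Ef)+\eta$ whenever $0\le g,f\le1$ and $E\var(f\mid Y_j,\,j\ne i)\le\tau$ for all $i$.
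\end{itemize}
For $r\ge0$, $\Gamma_r(\alpha,\beta)$ is increasing and concave in $\alpha$. Indeed its derivative is the conditional probability that the second variable exceeds its quantile, given that the first equals its upper $\alpha$ quantile.

\subsection*{General type 1 error rate}

Add a fifth class $*$ to $\W$, with $S(*)=\text{new}$ and $Y(*)=*$. For a distribution $w$ on the five classes, define $\R(w)$ by \eqref{eq:R} with $w$ in place of $\pi$. Let $T(\cdot)$ be the class counts in $N$ independent draws from $w$, and put
\begin{equation}
c(w)=\Pr\big\{T(y)\ge s_y\text{ and }T(y)+T(y')\le s_y+n_y'\text{ for }y=0,1\big\}.\label{eq:cw}
\end{equation}

Let $f$ be the rejection probability of the second test, and let $g\ge0$ be any function of the re-used values. We claim that, for $(\lambda,\mu)\in\R(w)$,
\begin{equation}
c(w)\,E[gf]\le\|g\|_{1/\lambda}\,\beta^\mu.\label{eq:key}
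\end{equation}
Averaging $g$ over permutations within each re-used class preserves $E[gf]$ and does not increase its norm. We may therefore assume that $g$ is invariant under them.

Let $Z$ be the vector of $N$ values. Allocate them uniformly at random to four classes of the given sizes, and write $S,Y$ for the resulting label vectors. For fixed $Z$, the two functions become $g_Z(S)$ and $f_Z(Y)$. By (A1), reallocation does not change their joint distribution. Lemma~\ref{lem:fixed} in Appendix~\ref{apx:alloc}, together with (A3), gives
\[c(w)\,E[g_Zf_Z\mid Z]\le\big(E[g_Z^{1/\lambda}\mid Z]\big)^\lambda\beta^\mu.\]
Taking expectations and applying Jensen's inequality proves \eqref{eq:key} for $\lambda>0$. For $\lambda=0$ it follows from $Ef\le\beta$.

Now take $g$ to be the conditional probability of selection given the re-used values. By (A2), $\Pr(\mathrm{hit})=E[gf]$, so
\[\Pr(\mathrm{hit})\le\alpha^\lambda\beta^\mu/c(w).\]

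For Theorem~\ref{thm:main}(ii), give classes $0,0',*$ the probabilities $s_0/N,n_0'/N,n_1'/N$. This merely renames class $1'$, so $\R(w)=\R$ and $c(w)=c$. The counts $T_1,T_3$ have correlation $-\rho$, and the limit of $c$ follows from the central limit theorem.

For Theorem~\ref{thm:main}(i), take a small $\epsilon>0$ and set
\begin{equation}
w_\epsilon(y)=(1+\epsilon)\pi(y),\qquad w_\epsilon(y')=\pi(y')-2\epsilon\qquad(y=0,1),\label{eq:weps}
\end{equation}
with the remaining mass on $*$. By Lemma~\ref{lem:cont}, $\epsilon$ can be fixed so that $(1-\eta)\R\subseteq\R(w_\epsilon)$. By the law of large numbers, $c(w_\epsilon)\to1$. This proves part (i), and hence the upper bound in part (iii).

\subsection*{Attainment of the bound}

Fix $a,b,\eta>0$. Lemma~\ref{lem:dual} provides rational distributions $Q_1,\dots,Q_d$ with the same support as $\pi$, and rational $x_j>0$, such that
\begin{equation}
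\sum_jx_jD_S(Q_j)>a,\qquad\sum_jx_jD_Y(Q_j)>b,\qquad\sum_jx_jD(Q_j)<\Psi(a,b)+\eta.\label{eq:dual}
\end{equation}
Choose $\ell\ge L$ with $\ell=L+O(1)$ such that all $r_j(v)=\ell x_jQ_j(v)$, $v\in\W$, are integers. Put
\[r_j=\ell x_j,\qquad r_j'=r_j(0')+r_j(1'),\qquad\xi_j=\frac{r_j'}{\pi(0')+\pi(1')}.\]

The variable is a gene with $M$ independent loci. At each locus an individual has one allele, which is rare allele $j$ with probability $\xi_j/N$, for $j=1,\dots,d$, and a common allele otherwise. As $N\to\infty$, the counts of allele $j$ in class $v$ become independent Poisson variables with means $\xi_j\pi(v)$.

Call a locus \emph{eligible} in a set of $N$ individuals if it has exactly $r_j$ copies of allele $j$ for every $j$. Let $\theta$ be the limiting probability of eligibility, and take $M=\lceil1/\theta\rceil$. Note that $\theta\to0$ as $L\to\infty$.

The second test rejects if exactly one locus is eligible, and at that locus the cases carry $r_j(1)+r_j(1')$ copies of each allele $j$. Eligibility does not depend on labels. On any dataset, the average over relabellings is therefore either zero or a fixed hypergeometric probability. The limit of the latter is a product of binomial probabilities, which is at most $\exp\{-\sum r_jD_Y(Q_j)\}<e^{-Lb}$. So (A3) holds for large $N$.

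For selection, generate $n_0'+n_1'$ independent `stand-in' individuals from the same distribution. Select the gene if exactly one locus is eligible among the re-used samples and stand-ins together, and at that locus the re-used classes have counts $r_j(0),r_j(1)$. Given the unordered values of these $N$ individuals, the same argument bounds the limiting selection probability by $\exp\{-\sum r_jD_S(Q_j)\}<e^{-La}$. So (A2) holds for large $N$.

A hit occurs if one locus has counts $r_j(v)$ in the four classes and $r_j'$ among the stand-ins, while every other locus is ineligible in both sets. These events are disjoint for different loci. By the choice of $\xi_j$, the stand-in count of allele $j$ is asymptotically Poisson with mean $r_j'$. It equals $r_j'$ with limiting probability at least $1/(e\sqrt{r_j'})$. Hence
\[\liminf_{N\to\infty}\Pr(\mathrm{hit})\ge M\theta(1-2\theta)^{M-1}\prod_j\frac{e^{-r_jD(Q_j)}}{(r_j+1)^4\,e\sqrt{r_j'}}.\]
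The factor before the product tends to $e^{-2}$. By \eqref{eq:dual}, the right side is at least $\exp\{-L(\Psi(a,b)+\eta)-O(\log L)\}$. Since $\eta$ is arbitrary, this gives the lower bound in Theorem~\ref{thm:main}(iii).

In method B with $n_1\ge n_0'+n_1'$, take the stand-ins to be a random subset of $C_1$. Under random relabelling of the discovery samples, and conditionally on the union of controls and stand-ins, the controls are a uniformly random subset of that union. The bound on the selection probability thus holds on every discovery dataset, and selection is a permutation test of level $e^{-La}$. This completes the proof of Theorem~\ref{thm:main}.

\subsection*{Family-wise error rate}

Let $\alpha_j$ be the selection probability of variable $j$, so that $\sum\alpha_j\le k$. By Theorem~\ref{thm:main}(ii) and concavity, the expected number of false hits in method B is at most
\[c^{-1}\sum_j\alpha_j^\lambda\beta^\mu\le c^{-1}m(k/m)^\lambda\beta^\mu.\]
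This proves Theorem~\ref{thm:fwer}(i). In a general design, Theorem~\ref{thm:main}(i) gives the bound $(1+\eta)m\{(k/m)^\lambda\beta^\mu\}^{1-\eta}$. If $b>\kappa(\sigma)$, some point of $\R$ has $\lambda(1-\sigma)+\mu b>1$, and the bound tends to zero for small fixed $\eta$.

If $b<\kappa(\sigma)$ and $\sigma>0$, then $\lambda(1-\sigma)+\mu b<1$ throughout $\R$. By compactness, $\Psi(a,b)<1$ for some $a>1-\sigma$. Take $m$ independent copies of the gene constructed above, with $L=\log m$ and $N$ sufficiently large. The probability of at least one hit tends to $1$. The expected number selected is at most $m^{1-a}=o(k)$, so discarding the list whenever it exceeds $k$ does not alter this limit.

The case $\sigma=0$ of method B is treated in Appendix~\ref{apx:rare}, and part (iii) is Lemma~\ref{lem:kappa}.

\subsection*{Overlapping studies}

Let $F_t$ be the probability that test $t$ rejects, given its shared controls. Inequality \eqref{eq:key} and the duality of $L^p$ spaces give $\|F_t\|_{1/(1-\lambda_t)}\le\beta_t^{\mu_t}/c_t$. The tests are independent given all shared controls, so all reject with probability $E\prod F_t$. Finner's inequality proves Theorem~\ref{thm:many}(i), and the upper bound in (ii).

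For the lower bound, note that $K\mu^{(K)}$ is the infimum of $\{KD-(K-1)D_S\}/D_Y$ over $Q$ with $D_Y(Q)>0$. (Taking $Q=\pi(\cdot\mid Y=0)$ shows that the restriction $\mu\le1$ is automatic.) Choose $Q$ within $\eta$ of the infimum, perturbed if necessary so that $a=D_S(Q)$ and $b=D_Y(Q)$ are positive. Then $\Psi(a,b)\le D(Q)$.

Let every study use the second test from Theorem~\ref{thm:main}(iii), so that $F_t=F$ and $\beta=e^{-Lb}$. Let $g$ be the selection probability in that example. H\"older's inequality gives
\[EF^K\ge\frac{(E[gF])^K}{(Eg)^{K-1}}\ge e^{-L\{KD(Q)-(K-1)a\}-o(L)}\ge\beta^{K\mu^{(K)}+\eta+o(1)}.\]

For (iii), Lemma~\ref{lem:prod} and duality show that $(1/2,\mu)\in\R_t$ exactly when $\|E(f|S)\|_2\le\|f\|_{1/\mu}$ for every $f\ge0$ of the single label $Y$. Here $Y$ is a fair bit and
\[\|E(f|S)\|_2^2=(Ef)^2+\rho^2\var f,\qquad\rho^2=\frac{\omega_t}{1-\omega_t}.\]
The condition $1/\mu\ge1+\rho^2=1/(1-\omega_t)$ is sufficient by Bonami's inequality. Expanding to second order at $f=1\pm\epsilon$ shows that it is necessary.

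\subsection*{Computation}

The same duality reduces membership of $\R$ in method B to an inequality in one variable. For $0<\lambda,\mu<1$, it holds exactly when, for all $x\ge0$,
\[\left\{\frac{n_0}N+\frac{n_0'+n_1'}N\left(\frac{n_0'+n_1'x}{n_0'+n_1'}\right)^{1/(1-\lambda)}\right\}^{1-\lambda}\le\left\{\frac{n_0+n_0'+n_1'x^{1/\mu}}N\right\}^{\mu}.\]

\section{Appendices}

\subsection{Inequalities for random allocations}\label{apx:alloc}

The first lemma is standard \cite{ag,nair}, and its proof is included for completeness.

\begin{lemma}\label{lem:prod}
Let $S,Y$ be the label vectors of $N$ independent draws from $w$. If $(\lambda,\mu)\in\R(w)$, then $E[g(S)f(Y)]\le\|g\|_{1/\lambda}\|f\|_{1/\mu}$ for all $g,f\ge0$. Conversely, if this holds for $N=1$ and $\lambda,\mu\in(0,1]$, then $(\lambda,\mu)\in\R(w)$.
\end{lemma}

\begin{proof}
Assume $E[gf]>0$, and let $Q$ be the distribution of the $N$ classes reweighted by $gf$. Write $D,D_S,D_Y$ for the divergences of the class vector and the label vectors from their original distributions.

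By the chain rule, $D$ is the sum over $i$ of the expected divergence of class $i$ given the earlier classes. By the chain rule and convexity, $D_S$ and $D_Y$ are at most the corresponding sums for $S_i$ and $Y_i$, with the same conditioning. Hence $\lambda D_S+\mu D_Y\le D$.

Jensen's inequality gives $E_Q\log g\le\lambda D_S+\log\|g\|_{1/\lambda}$, and similarly for $f$. The inequality now follows from $\log E[gf]=E_Q\log g+E_Q\log f-D$.

Conversely, given $Q$ on one class, take $g=(Q_S/w_S)^\lambda$ and $f=(Q_Y/w_Y)^\mu$. Both norms equal $1$, so
\[\lambda D_S+\mu D_Y-D=E_Q\log(gfw/Q)\le\log E_w[gf]\le0.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $S,Y$ be the label vectors of a uniformly random allocation with class sizes $s_0,s_1,n_0',n_1'$. For any distribution $w$ on the five classes, any $(\lambda,\mu)\in\R(w)$ and all $g,f\ge0$,
\[c(w)\,E[g(S)f(Y)]\le\|g\|_{1/\lambda}\|f\|_{1/\mu}.\]
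\end{lemma}

\begin{proof}
Let $S',Y'$ be the label vectors of $N$ independent draws from $w$.

If $Y'$ has at most $s_y+n_y'$ entries equal to $y$, for both $y$, complete it by replacing its starred entries uniformly at random so as to reach these totals. Let $\tilde f(Y')$ be the mean of $f$ over the completions, or $0$ if there are none.

If $S'$ has at least $s_y$ entries equal to $y$, for both $y$, retain $s_y$ of them uniformly at random and change the others to `new'. Let $\tilde g(S')$ be the mean of $g$ over these reductions, or $0$ if there are none.

By symmetry, the completed vector is distributed as $Y$ whenever completion is possible, and the reduced vector likewise as $S$. Jensen's inequality therefore shows that $\tilde f,\tilde g$ have norms no larger than those of $f,g$.

Both operations are possible exactly on the event in \eqref{eq:cw}. On that event, perform them independently. An entry retained as $y$ in the reduced vector already had $Y_i'=y$, so the two vectors together define an allocation with the required sizes. Its distribution is invariant under permutations of individuals, and so is uniform. Thus
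\begin{equation}
E[\tilde g(S')\tilde f(Y')]=c(w)\,E[g(S)f(Y)].\label{eq:couple}
\end{equation}
Applying Lemma~\ref{lem:prod} to the left side completes the proof.
\end{proof}

\begin{lemma}\label{lem:cont}
For $0<\gamma<1$ and $w_\epsilon$ as in \eqref{eq:weps}, $\gamma\R\subseteq\R(w_\epsilon)$ for all sufficiently small $\epsilon$.
\end{lemma}

\begin{proof}
Otherwise there are $\epsilon_n\to0$, $(\lambda_n,\mu_n)\in\R$ and distributions $Q_n$ with $\gamma(\lambda_nD_S+\mu_nD_Y)>D$, where divergences are taken from $w_n=w_{\epsilon_n}$.

Put $e_n=Q_n(*)$ and $u_n=w_n(*)$, and let $d_n$ be the divergence of Bernoulli$(e_n)$ from Bernoulli$(u_n)$. Let bars denote conditioning on $\W$, with $\bar Q_n=\bar w_n$ if $e_n=1$. Since $D=d_n+(1-e_n)\bar D$ and $D_Y=d_n+(1-e_n)\bar D_Y$, we have
\begin{equation}
\gamma\lambda_nD_S+\gamma\mu_n(1-e_n)\bar D_Y>(1-\gamma)d_n+(1-e_n)\bar D.\label{eq:viol}
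\end{equation}

Put $\delta_n=\|\bar Q_n-\bar w_n\|$ and $h_n=|e_n-u_n|$. The positive atoms of the reference distributions in $D_S$ and $\bar D_Y$ are bounded away from zero. The left side of \eqref{eq:viol} is therefore $O(\delta_n^2+h_n^2)$. In particular $d_n$ is bounded, which forces $e_n\to0$ because $u_n\to0$. As $d_n\ge h_n^2/\{2\max(e_n,u_n)\}$, it follows that $\delta_n>0$ eventually and $h_n=o(\delta_n)$.

Pass to a subsequence on which $(\lambda_n,\mu_n)\to(\lambda,\mu)\in\R$ and $\bar Q_n\to Q$. If $Q\ne\pi$, the limit of \eqref{eq:viol} gives $\gamma\{\lambda D_S(Q)+\mu D_Y(Q)\}\ge D(Q)>0$, contradicting \eqref{eq:R}.

If $Q=\pi$, we may also assume that $(\bar Q_n-\bar w_n)/\delta_n\to v\ne0$. Then $(Q_n-w_n)/\delta_n\to v$ as well. By Taylor expansion, $D_S$, $\bar D_Y$ and $\bar D$, divided by $\delta_n^2$, have the same limits as the corresponding divergences of $\pi+tv$ from $\pi$, divided by $t^2$, as $t\to0$. The last of these limits is positive, so \eqref{eq:viol} again contradicts \eqref{eq:R}.
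\end{proof}

\subsection{Properties of $\R$}

\begin{lemma}\label{lem:dual}
For $a,b,\eta>0$, there are finitely many rational $x_j>0$ and rational distributions $Q_j$, with the same support as $\pi$, which satisfy \eqref{eq:dual}.
\end{lemma}

\begin{proof}
Consider the closed convex cone generated by all vectors $(D_S(Q),D_Y(Q),D(Q))$ together with $(-1,0,0)$, $(0,-1,0)$ and $(0,0,1)$. Suppose it omits $(a,b,\Psi(a,b))$. Separation gives $\lambda,\mu,\nu\ge0$ with
\[\lambda D_S+\mu D_Y\le\nu D\ \text{ for all }Q,\qquad\lambda a+\mu b>\nu\Psi(a,b).\]
Taking $Q=\pi(\cdot\mid S=\text{new})$ shows that $\lambda\le\nu$, and taking $Q=\pi(\cdot\mid Y=0)$ shows that $\mu\le\nu$. Hence $\nu>0$ and $(\lambda,\mu)/\nu\in\R$, contradicting the definition of $\Psi$.

The point therefore lies in the cone. Multiply it by a number slightly larger than $1$ and approximate it by a finite combination of generators. This gives the strict inequalities \eqref{eq:dual}. By continuity they survive a small perturbation to rational values with full support.
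\end{proof}

The first step of the next proof is a case of a theorem in \cite{ag}. The resulting constant is known as the strong data-processing constant of the Z-channel; see \cite{agkn}.

\begin{lemma}\label{lem:kappa}
In method B, $\kappa(0)$ is given by \eqref{eq:kappa}.
\end{lemma}

\begin{proof}
Let $\kappa_0$ be the supremum of $D_Y/D_S$ over those $Q\ne\pi$ which divide their mass on $\{0',1'\}$ in the same ratio as $\pi$. For these $D=D_S$, so every point of $\R$ has $\mu\kappa_0\le1-\lambda$. Thus $\kappa(0)\ge\kappa_0$.

For the reverse inequality, fix $\kappa'>\kappa_0$. It suffices to show that $D_Y\le\kappa'D_S+n(D-D_S)$ for all $Q$ when $n$ is large, since then $(1-\kappa'/n,1/n)\in\R$. Suppose this fails at $Q_n$ along a sequence $n\to\infty$. Let $\tilde Q_n$ be $Q_n$ with its mass on $\{0',1'\}$ redivided as in $\pi$. The divergence of $Q_n$ from $\tilde Q_n$ is $D(Q_n)-D_S(Q_n)$, so Pinsker's inequality gives
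\[\|Q_n-\tilde Q_n\|_1^2\le2D_Y(Q_n)/n.\]
Hence $D_Y(\tilde Q_n)/D_Y(Q_n)\to1$. This follows by continuity on subsequences where $D_Y(Q_n)$ is bounded away from zero, and by Taylor expansion where it tends to zero. But $D_Y(\tilde Q_n)\le\kappa_0D_S(Q_n)\le(\kappa_0/\kappa')D_Y(Q_n)$, a contradiction.

It remains to show that $\kappa_0=\kappa$. Put $p=n_0/N$ and $\phi=n_1'/(n_0'+n_1')$. With $d(\cdot\|\cdot)$ the Bernoulli divergence and $x=Q(0)$, the difference $\kappa D_S-D_Y$ equals
\[\Delta(x)=\kappa\,d(x\|p)-d\big((1-x)\phi\,\|\,(1-p)\phi\big).\]
We have $\Delta(p)=\Delta'(p)=\Delta(1)=0$. The sign of $\Delta''(x)$ is that of $\kappa(1-\phi)-(1-\kappa)\phi x$, so $\Delta$ is first convex and then concave. The point $p$ lies in the convex part, as otherwise $\Delta(1)<0$. Thus $\Delta\ge0$ on the convex part. It is then non-negative at both ends of the concave part, and so throughout. Equality at $x=1$ gives $\kappa_0=\kappa$.
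\end{proof}

\subsection{Genes with very rare variants}\label{apx:rare}

Fix a finite set of individuals and integers $1\le r\le N$. Let a gene have $M$ independent loci, each carried independently with probability $\xi$. Let $\xi\to0$ with $M\xi^r\to1/\binom Nr$. In the limit no locus has more than $r$ carriers. The numbers of loci carried by the different sets of $r$ individuals are independent Poisson variables with mean $1/\binom Nr$. The probabilities below are computed in this limit, and can be approached with finite $M$.

\subsubsection{One selected variable}

Let $0<b<\kappa$ in method B. Choose integers $r\sim r_0\log m$, where
\[\frac b{\log\{N/(n_0+n_0')\}}<r_0<\frac1{\log(N/n_0)}.\]
Reject for a gene if at most $r$ of its loci have exactly $r$ carriers, and at one of these loci all carriers are controls. This is a permutation test of level at most $r\{(n_0+n_0')/N\}^r$, which is below $m^{-b}$ for large $m$.

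Among $m$ independent genes, select the first which has a locus with $r$ carriers in $C_0$. The number of such loci in a gene is Poisson with mean $\binom{n_0}r/\binom Nr$. For sufficiently large $N$ this mean is asymptotic to $(n_0/N)^r$, which tends to zero but is much larger than $1/m$. With probability tending to $1$, a gene is selected and has exactly one such locus. Its number of other loci with $r$ carriers is Poisson with mean below $1$. The test therefore rejects with probability tending to $1$, which completes the proof of Theorem~\ref{thm:fwer}.

\subsubsection{New controls only}

Let $n_0'=n_0$, $N=n_0+n_1$ and $r\le n_1$. In each comparison, reject if exactly one locus has $r$ carriers and all of them are cases. This is a permutation test of level $\beta=\binom{n_1}r/\binom Nr$. Both tests reject if one locus has $r$ carriers within $C_1$, and no other locus has $r$ carriers within $C_1\cup C_0$ or within $C_1\cup C_0'$. This has probability $\beta e^{-\beta}e^{-2(1-\beta)}>e^{-2}\beta$.

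\subsection{Upper bound for diffuse tests}

Fix $w_\epsilon$ as in \eqref{eq:weps}, and let $\rho_\epsilon$ be the maximal correlation of $S$ and $Y$ under it. This is the second singular value of the matrix with entries $\Pr(s,y)/\sqrt{\Pr(s)\Pr(y)}$. The column $y=*$ is $O(\sqrt\epsilon)$, so $\rho_\epsilon\to\rho<1$ as $\epsilon\to0$.

Given the data, form $\tilde f$ and $\tilde g$ from $f_Z$ and $g_Z$ as in Lemma~\ref{lem:fixed}. Fix $i$. Let $B$ be the event that, for both $y$, fewer than $s_y+n_y'$ of the other entries of $Y'$ equal $y$. Then $\Pr(B)\to1$. On $B$, let $F_0,F_1,F_*$ be the values of $\tilde f$ when $Y_i'$ is $0,1,*$. Since $F_*$ is a convex combination of $F_0$ and $F_1$, the variance of $\tilde f$ over entry $i$ is at most $(F_0-F_1)^2$.

Take a uniform completion in which $i$ is a control. Exchange $i$ with a uniformly chosen starred position $j$ which was completed as a case. The result is a uniform completion in which $i$ is a case. Given $B$, the joint distribution of the first completion and $j$ is invariant under permutations fixing $i$, so it is the distribution used to define $I_i$. By Jensen's inequality,
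\[E\var(\tilde f\mid Y_j',\,j\ne i)\le I_i+\Pr(B^c).\]

For each $\eta>0$, Mossel's theorem therefore applies on a set of datasets with probability tending to $1$. Equation \eqref{eq:couple} and the concavity of $\Gamma$ give
\[c(w_\epsilon)\Pr(\mathrm{hit})\le E\,\Gamma_{\rho_\epsilon}\big(E[g_Z|Z],\beta\big)+\eta+o(1)\le\Gamma_{\rho_\epsilon}(\alpha,\beta)+\eta+o(1).\]
Letting $N\to\infty$, then $\eta\to0$, then $\epsilon\to0$ proves the upper bound in Theorem~\ref{thm:diffuse}.

\subsection{Normal data}

\subsubsection{Upper bound}

After an affine transformation, each sample has $M$ independent standard normal coordinates. For stage $t=1,2$, let $O_t$ be the standardised overall mean and $X_t$ the standardised difference between the control and case means. Put $(\beta_1,\beta_2)=(\alpha,\beta)$.

In each coordinate, $(O_t,X_t)$ is a standard normal pair. The cross-covariance of the two pairs is $v_1v_2^{\mathsf T}$, where
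\[v_1=\sqrt{\frac{n_0}{n_0+n_1}}\,(1,k_1)^{\mathsf T},\quad v_2=\sqrt{\frac{n_0}N}\,(1,k_2)^{\mathsf T},\quad k_1^2=\frac{n_1}{n_0},\quad k_2^2=\frac{n_1'}{n_0+n_0'}.\]
Put $\rho_t=k_t\sqrt{\omega/(1-\omega)}$. The conditions on sizes in Theorem~\ref{thm:normal} are equivalent to $\rho_1,\rho_2\le1$, and $\rho_1\rho_2=\rho_*$. Comparing covariances shows that we may write
\begin{equation}
\begin{gathered}
O_t=\sqrt\omega\,U-\sqrt{1-\omega}\,U_t,\qquad V_t=\sqrt{1-\omega}\,U+\sqrt\omega\,U_t,\\
X_t=\rho_tV_t+\sqrt{1-\rho_t^2}\,\varepsilon_t,
\end{gathered}\label{eq:rep}
\end{equation}
where $U,U_1,U_2,\varepsilon_1,\varepsilon_2$ are independent standard normal vectors.

Let $F_t$ be the rejection probability of test $t$ given $(O_t,V_t)$. Then $\Pr(\mathrm{hit})=E[F_1F_2]$. The pair $(V_t,X_t)$ is independent of $O_t$. Borell's inequality, applied conditionally on $O_t$, and the concavity of $\Gamma$ give $E[gF_t]\le\Gamma_{\rho_t}(Eg,\beta_t)$ for every $[0,1]$-valued function $g$ of $(O_t,V_t)$.

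Let $z_t$ be the upper $\beta_t$ normal quantile. For independent standard normal scalars $V,\varepsilon$, put $G_t=\Pr(\rho_tV+\sqrt{1-\rho_t^2}\,\varepsilon>z_t\mid V)$. Writing $F^\downarrow$ for the decreasing rearrangement on $[0,1]$, we have shown that
\[\int_0^xF_t^\downarrow\le\Gamma_{\rho_t}(x,\beta_t)=\int_0^xG_t^\downarrow\qquad(0\le x\le1).\]
A non-negative decreasing function is a positive mixture of indicators of intervals $[0,x]$. Together with the rearrangement inequality, this gives
\[E[F_1F_2]\le\int F_1^\downarrow F_2^\downarrow\le\int G_1^\downarrow F_2^\downarrow\le\int G_1^\downarrow G_2^\downarrow=\Gamma_{\rho_*}(\alpha,\beta).\]

\subsubsection{Attainment by filtering}

Let $(u,e_1,e_2)$ be the point of least norm satisfying $\rho_tu+\sqrt{1-\rho_t^2}\,e_t\ge z_t$ for $t=1,2$. It is a non-negative combination of the two constraint normals. So, for large $L$, $e_1,e_2\ge0$, and both $u$ and the norm are of order $\sqrt L$. The constraint set is convex and has normal probability $\Gamma_{\rho_*}(\alpha,\beta)$, so
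\[\Gamma_{\rho_*}(\alpha,\beta)\le e^{-(u^2+e_1^2+e_2^2)/2}.\]

Put $h=u\sqrt{\omega/(1-\omega)}$, let $\theta$ be the normal tail probability above $h$, and take $M=\lceil1/\theta\rceil\ge e^{h^2/2}$. Test $t$ rejects if exactly one coordinate has $O_t\ge h$, and that coordinate has $X_t\ge z_t$. Its level given $O_t$ is at most $\beta_t$.

By \eqref{eq:rep}, a coordinate passes all four thresholds if
\[U\ge\frac u{\sqrt{1-\omega}}+C,\qquad|U_1|,|U_2|\le1,\qquad\varepsilon_1\ge e_1,\quad\varepsilon_2\ge e_2,\]
where $C$ depends only on $\omega$. Since $u^2/(1-\omega)=u^2+h^2$, summing over coordinates gives
\[\Pr(\mathrm{hit})\ge M(1-2\theta)^{M-1}e^{-(u^2+h^2+e_1^2+e_2^2)/2-O(\sqrt L)}\ge\Gamma_{\rho_*}(\alpha,\beta)\,e^{-O(\sqrt L)}.\]

To obtain permutation tests, require $X_t$ to exceed the upper $\beta_t$ quantile of its permutation distribution. The filter does not depend on labels, so the level is preserved. For fixed $M$, the permutation distributions converge in probability to the standard normal as $N\to\infty$ \cite{hoeffding}. The probability of a hit therefore converges to that of the normal tests.

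Exchanging two labels alters $X_t$ by $O(\max_i|Z_i|/\sqrt N)$, which tends to zero in probability. The decision can change only if $X_t$ is that close to its critical value, so the tests are diffuse. This proves Theorem~\ref{thm:normal}.

Finally, $\rho_*=\rho$ when $n_1=n_0'+n_1'$. In any method B design, the selection rule may use that many simulated stand-ins in place of $C_1$. The same example then proves the second statement of Theorem~\ref{thm:diffuse}.

\end{document}
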